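\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Per}{Per}

\begin{document}

\begin{center}
{\Large\bfseries Sparse Matching and Consistent Clustering\\[2pt] via Laplacian Optimal Transport}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
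\end{center}

\begin{abstract}
Laplacian optimal transport (LapOT) penalizes a coupling by its Dirichlet energy on two similarity graphs, and Refined Simultaneous Clustering (RSC) clusters the rows and the columns of that coupling. The available theory identifies clusters only for disconnected graphs and does not show that the two partitions agree. We treat connected shapes: closed $d$-manifolds with a smooth nondegenerate optimal map $T$, under a small penalty $\eps$. We show that the continuum coupling vanishes identically outside a tube of radius of order $\eps^{1/(d+4)}$ around the graph of $T$, and we determine the coupling and its support to all orders. The leading profile is $(1-z^\top Mz)_+^2$, where $M$ is a Riemannian metric built explicitly from the cost and both graphs. The same expansion describes LapOT on sufficiently large point clouds. We then prove that k-means on the rows and k-means on the columns converge to a single problem, the ratio cut of the metric $M$. The two partitions are therefore consistent whenever this problem has a unique solution, which holds generically for two clusters.
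\end{abstract}

\section{Introduction}
Two point clouds are often better matched region by region than point by point. Samberg, Hur, Khoo and Sharon \cite{SHKS} proposed to do this with Laplacian optimal transport (LapOT), which adds to the transport cost the Dirichlet energy of the coupling on a similarity graph for each cloud. Their Refined Simultaneous Clustering (RSC) method then runs k-means separately on the rows and on the columns of the optimal coupling. In their experiments on surfaces, the resulting partitions correspond to each other, while independent clusterings do not.

The theory in \cite{SHKS} covers disconnected graphs, where the coupling is close to constant on products of components. For connected graphs it bounds the high-frequency part of the coupling. This does not identify any region, and no guarantee is given for RSC. The motivating shapes are connected, so two basic questions remain. What does the LapOT coupling of two connected shapes look like? And why should two separate runs of k-means cut the shapes at corresponding places?

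We answer both questions for smooth shapes and a small penalty $\eps=\delta^{d+4}$. Theorem \ref{thm:main} solves the continuum problem, an obstacle problem with two marginal constraints, to all orders in $\delta$. The coupling is exactly sparse: each point is matched to a region that is asymptotically an ellipsoid of size $\delta$. These ellipsoids are the balls of a metric $M$ that the two shapes share. Theorem \ref{thm:cloud} transfers the expansion to point clouds. Theorem \ref{thm:rsc} shows that both k-means problems converge to the ratio-cut problem for $M$. This gives a consistency guarantee for RSC and identifies what it computes.

Section \ref{sec:lapot} reviews earlier work and defines the metric. Section \ref{sec:theory} proves the expansion and the sparsity, Section \ref{sec:rsc} treats RSC, and Section \ref{sec:applications} applies the results to RBF graphs.

\paragraph{Notation.}
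We write $t_+=\max(t,0)$ and $t_-=(-t)_+$. A function $(f\oplus g)(x,y)=f(x)+g(y)$ is called additive. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the underlying probability measure, and $\langle\cdot,\cdot\rangle_{\mathrm F}$ is the Frobenius product. Constants in $\lesssim$ and $O(\cdot)$ may depend on the shapes, the cost, the number of clusters and the order of an expansion. They never depend on $\delta$, on the sample sizes, or on the accuracy $\tau$ defined below. Throughout, $\delta$ is sufficiently small.

\section{Laplacian Optimal Transport on Connected Shapes}
\label{sec:lapot}

\subsection{Preliminaries: Regularized Transport and Graph Cuts}

\paragraph{LapOT and RSC.}
Given points $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, a cost matrix $C$ and graph Laplacians $L_X,L_Y$, let $\pi^\star$ minimize
\begin{equation}\label{eq:lapot}
\langle\pi,C\rangle_{\mathrm F}+\lambda_x\langle\pi,L_X\pi\rangle_{\mathrm F}+\lambda_y\langle\pi,\pi L_Y\rangle_{\mathrm F}+\lambda\sum_{i,j}\pi_{ij}\log\pi_{ij}
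\end{equation}
over couplings of the uniform weights. RSC partitions the rows and the columns of $\pi^\star$ by k-means, deletes the edges between different parts, and applies spectral clustering to what remains. Laplacian penalties in transport go back to \cite{FPPA,CFTR}. A vanishing gradient penalty on a transport map, as opposed to a coupling, is studied in \cite{DLS}.

\paragraph{Small Regularization.}
Sharp asymptotics of the optimal value are known for entropic, quadratic and $L^p$ penalties \cite{CT,GGM,CGN}. For quadratic and related penalties, the width of the support has been bounded in \cite{WX} and determined up to constants in \cite{GGK}; see also \cite{CKX}. In these problems the density is a pointwise function of the dual potentials. LapOT has no such formula, since its density solves a partial differential equation with a free boundary. We know of no earlier asymptotic result for it. The isotropic case of our leading profile is the source-type solution of the thin-film equation \cite{SH,FB}.

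\paragraph{Consistency of Graph Cuts.}
Ratio cuts of a single geometric graph converge to a continuum ratio cut \cite{GSBLB}, and kernel k-means can be written as a graph cut \cite{DGK}. Sets with small boundary both before and after a given map are the subject of dynamic isoperimetry \cite{Fro}, and transport plans were used to detect such sets in \cite{KLNS}. In our setting the kernel is itself the solution of an optimization problem. It must be controlled uniformly over all candidate clusters, including very small ones, which is why we need more than the leading order.

\subsection{The Continuum Problem}
Let $\cX,\cY$ be closed connected manifolds of dimension $d\ge1$, with probability measures $\mu,\nu$ that have smooth positive densities. The limit of the graph on $\cX$ is described by a smooth positive definite tensor $G_X$, through
\[
\langle F,\cL_XF\rangle=\int\nabla F^\top G_X\nabla F\,d\mu ,
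\]
and likewise on $\cY$. The relative sizes of $\lambda_x$ and $\lambda_y$ are absorbed into $G_X$ and $G_Y$. On the product, put
\[
\cL=\cL_X\otimes I+I\otimes\cL_Y,\qquad
\Gamma(F,F')=\nabla_xF^\top G_X\nabla_xF'+\nabla_yF^\top G_Y\nabla_yF',\qquad
\cE(F,F')=\iint\Gamma(F,F'),
\]
with $\Gamma(F)=\Gamma(F,F)$ and $\cE(F)=\cE(F,F)$. A \emph{coupling} is a density $\rho\ge0$ with respect to $\mu\otimes\nu$ whose two marginals equal $1$. Continuum LapOT minimizes
\[
J_c(\rho)=\langle c,\rho\rangle+\eps\,\cE(\rho),\qquad \eps=\delta^{d+4},
\]
over couplings. By the Poincar\'e inequality, it has a unique minimizer $\rho_\delta\in H^1$.

\begin{assumption}\label{ass}
The cost $c$ is Lipschitz. There are a smooth diffeomorphism $T\colon\cX\to\cY$ with $T_\#\mu=\nu$ and smooth potentials $\varphi,\psi$ such that $D=c-\varphi\oplus\psi$ is smooth near the graph of $T$, vanishes on that graph, and satisfies $D(x,y)\gtrsim\dist(Tx,y)^2$ everywhere.
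\end{assumption}

This assumption is in force throughout. It says that $T$ is a smooth nondegenerate optimal map. It holds for the squared distance on a flat torus \cite{Cor}. It also holds for a descriptor cost $|\Phi(x)-\Psi(y)|^2$ when $\Phi$ is an embedding and $\Psi\circ T=\Phi$ for a measure-preserving diffeomorphism $T$.

We identify $\cY$ with $\cX$ through $T$, so that $\nu=\mu$ and $T$ is the identity. We fix a Riemannian metric on $\cX$ whose volume is $\mu$. Near the diagonal we use the coordinates
\[
y=\exp_x(\delta z),\qquad z\in T_x\cX .
\]
Let $\cP$ be the space of smooth functions of $(x,z)$ that are polynomials in $z$.

We will use one standard estimate. Let $F_t$ be the average of $F$ against a smooth kernel of radius $t$. Jensen's inequality gives, for $q=1,2$,
\begin{equation}\label{eq:mollify}
\|F-F_t\|_q^q+t^q\|\nabla F_t\|_q^q\lesssim t^{-d}\iint_{\dist(x,x')\le t}|F(x)-F(x')|^q .
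\end{equation}
By the Poincar\'e inequality, the right side with $q=2$ is $\gtrsim t^2\operatorname{Var}F$.

\subsection{The Shared Metric}
Put $G=G_X+G_Y$, and define $Q_x\succ0$ by $D(x,\exp_x\xi)=\frac12\xi^\top Q_x\xi+O(|\xi|^3)$. Let $c_d=(d+2)(d+4)/(8|B^d|)$, where $|B^d|$ is the volume of the unit ball. The metric $M_x\succ0$ is the solution of
\begin{equation}\label{eq:M}
16\,a\,\big(\tr(GM)\,M+2MGM\big)=Q,\qquad a=c_d\sqrt{\det M}.
\end{equation}
This solution exists, is unique, and is smooth in $x$. Indeed, the equation $\tr(B)B+2B^2=G^{1/2}QG^{1/2}$ with $B\succ0$ forces
\[
B=\tfrac14\big((t^2I+8G^{1/2}QG^{1/2})^{1/2}-tI\big),\qquad t=\tr B .
\]
The trace of the right side is positive and has negative derivative in $t\ge0$, so it determines $t$ uniquely and smoothly. The left side of \eqref{eq:M} is homogeneous of degree $(d+4)/2$ in $M$. Hence $M$ is a uniquely determined multiple of $G^{-1/2}BG^{-1/2}$.

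Define
\[
W_0=\sqrt a\,(1-z^\top Mz),\qquad u_x=(W_0)_+^2,\qquad \alpha_0=8a\tr(GM),\qquad \cL_0=-\dv_z(G\nabla_z).
\]
Then $u_x$ is an even probability density with covariance $M^{-1}/(d+6)$. Differentiation and \eqref{eq:M} give
\begin{equation}\label{eq:cell}
\tfrac12z^\top Qz-\alpha_0=-2\cL_0(W_0^2)=\alpha_0\,(z^\top Mz-1)+16a\,z^\top MGMz .
\end{equation}

Fix $R$ so large that $W_0\le-4$ for $|z|\ge R/2$, and that $D\ge2\delta^2\max\alpha_0$ whenever $\dist(x,y)\ge R\delta$.

\section{Theory}
\label{sec:theory}
Our main result describes the coupling, its support and its cost.

\begin{theorem}\label{thm:main}
There are $W_1,W_2,\ldots\in\cP$ with the following property. For $r\ge0$, let
\[
v_r=\delta^{-d}\big(W_0+\delta W_1+\dots+\delta^rW_r\big)_+^2\quad\text{for }|z|\le R,
\]
and let $v_r=0$ elsewhere. Then, for every $r$:
\begin{itemize}
\item[(i)] $\|\rho_\delta-v_r\|\lesssim\delta^{r+1}\|v_0\|$, where $\|v_0\|\asymp\delta^{-d/2}$.
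\item[(ii)] The supports of $\rho_\delta$ and $v_r$ are at Hausdorff distance $O(\delta^{r+2})$.
\item[(iii)] With $\mathsf{OT}$ the unregularized optimal cost,
\[
J_c(\rho_\delta)=\mathsf{OT}+\frac{d+4}{d+6}\,\delta^2\int\alpha_0\,d\mu+O(\delta^3).
\]
\end{itemize}
\end{theorem}

For $r=0$, part (ii) says that $\rho_\delta$ vanishes outside an $O(\delta^2)$ neighborhood of the tube $\{z^\top M_xz\le1\}$, and that no smaller tube would do. The proof uses three lemmas. The first constructs an approximate solution together with its dual variables.

\begin{lemma}\label{lem:expansion}
There are $W_j\in\cP$ and $\alpha_j,\beta_j\in C^\infty(\cX)$, $j\ge1$, such that the following holds for every $N$. Put
\[
W=\sum_{j=0}^N\delta^jW_j,\quad \alpha=\sum_{j=0}^N\delta^j\alpha_j,\quad \beta=\sum_{j=1}^N\delta^j\beta_j,\quad
\gamma=D-\delta^2\alpha(x)-\delta\big(\beta(y)-\beta(x)\big).
\]
\begin{itemize}
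\item[(a)] $\gamma+2\delta^4\cL(W^2)=O(\delta^{N+3})$ uniformly on $|z|\le R$.
\item[(b)] Both marginals of $v_N$ are $1+O(\delta^{N+1})$ in $C^3$.
\item[(c)] $\gamma\gtrsim\delta^2$ wherever $v_N=0$.
\end{itemize}
\end{lemma}

\begin{proof}
In the coordinates $(x,\xi)$ with $\xi=\exp_x^{-1}y$, the operator $\cL$ has smooth coefficients. At $\xi=0$ we have $\partial\xi/\partial y=I=-\partial\xi/\partial x$, so the coefficient of $-\partial_\xi^2$ there is $G$. After the substitution $\xi=\delta z$, the coefficients of $\delta^2\cL$ are smooth in $(x,\delta z,\delta)$, and $\delta^2\cL$ reduces to $\cL_0$ at $\delta=0$. Hence, for any finite sums $W,\alpha,\beta$ as above, the residual
\[
\mathsf R=2\delta^2\cL(W^2)+\delta^{-2}\gamma
\]
is smooth in $(x,z,\delta)$ up to $\delta=0$, and its Taylor coefficients in $\delta$ lie in $\cP$.

Write $d\mu(y)=\delta^d\Theta(x,\delta z)\,dz$, where $\Theta(x,0)=1$. Let $U=W_+^2\Theta$ for $|z|\le R$, and $U=0$ otherwise. The first marginal of $\delta^{-d}W_+^2$ is $m_1=\int U\,dz$. The second marginal satisfies
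\[
m_2=m_1-\delta\dv V,\qquad V(x)=\int_0^1\!\!\int z\,U\big(\Phi_{-t\delta}(x,z)\big)\,dz\,dt,
\]
where $\Phi_t$ is the geodesic flow. To see this, test against a function $\chi$, write $\chi(y)-\chi(x)$ as an integral along the geodesic, and use the invariance of $d\mu\,dz$ under $\Phi_t$. Since $0$ is a regular value of $W_0$ on each fiber, $m_1$ and $V$ are integrals of smooth functions over smoothly varying domains. They are therefore smooth in $(x,\delta)$ up to $\delta=0$.

We show by induction that $\mathsf R$, $m_1-1$ and $\dv V$ can be made to vanish to any order in $\delta$. They vanish at $\delta=0$, by \eqref{eq:cell} and because $u_x$ is an even probability density. Suppose that they are $O(\delta^j)$, $j\ge1$, and let $\mathsf R_j,m_{1,j},V_j$ be the coefficients of $\delta^j$ in $\mathsf R,m_1,V$. Adding $\delta^j(W_j,\alpha_j,\beta_j)$ leaves the lower coefficients unchanged. It changes these three by
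\[
2\cL_0\dot u-\alpha_j-\nabla\beta_j\cdot z,\qquad \int_{E_x}\dot u\,dz,\qquad \int_{E_x}z\,\dot u\,dz,
\]
where $\dot u=2W_0W_j$ and $E_x$ is the ellipsoid $\{W_0>0\}$.

Let $\cG$ be the inverse of $2\cL_0$ on $E_x$ with zero boundary values. It is positive definite and commutes with $z\mapsto-z$. We use the classical fact that it preserves polynomials (see \cite{KS}). The map $q\mapsto\cL_0(W_0q)$ acts on the polynomials of degree at most any given bound. It is injective by the maximum principle, hence bijective, and its inverse is smooth in $x$. We can therefore define $W_j\in\cP$ by
\[
2W_0W_j=\cG\big(\alpha_j+\nabla\beta_j\cdot z-\mathsf R_j\big),
\]
and this cancels $\mathsf R_j$ as a polynomial. By parity, the two remaining conditions are
\[
\alpha_j\int_{E_x}\cG1=\int_{E_x}\cG\mathsf R_j-m_{1,j},\qquad
\dv(\Sigma\nabla\beta_j)=\dv\Big(\int_{E_x}z\,\cG\mathsf R_j-V_j\Big),
\]
where $\Sigma=\int_{E_x}z\,\cG(z^\top)\succ0$. The first determines $\alpha_j$. The second is an elliptic equation on a closed manifold whose right side has mean zero, so it has a smooth solution. This proves (a) and (b).

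For (c), suppose first that $|z|\le R$ and $W\le0$. Then $z^\top Mz\ge1-O(\delta)$, and \eqref{eq:cell} gives $\delta^{-2}\gamma\ge16a\,z^\top MGMz-O(\delta)\gtrsim1$. If $\dist(x,y)\ge R\delta$, use the choice of $R$ together with $\delta|\beta(y)-\beta(x)|\lesssim\delta^2\dist(x,y)\lesssim\delta D$.
\end{proof}

From now on we truncate $W$ from below. Compose it with a fixed smooth nondecreasing function that is the identity on $[-1,\infty)$ and equals $-2$ on $(-\infty,-3]$, and set $W=-2$ for $|z|\ge R$. Then $W$ is smooth on $\cX\times\cX$, we have $|\nabla^iW|\lesssim\delta^{-i}$ and $v_N=\delta^{-d}W_+^2$, and (a) holds on $\{W\ge-1\}$.

The second lemma turns approximate optimality conditions into an error bound. It applies both on manifolds and on finite graphs with the uniform measure.

\begin{lemma}\label{lem:stability}
Let $\gamma$ be bounded, let $\eps\le1$ and $\lambda\ge0$, and let $\rho$ minimize $J_\gamma(\rho)+\lambda\langle\rho,\log\rho\rangle$ over couplings. Let $v\ge0$ and $\cL v$ be bounded, and put $s=\gamma+2\eps\cL v$. Suppose that, for some $\eta\le1$, the marginals of $v$ are uniformly within $\eta$ of $1$, and
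\[
s\ge-\eta,\qquad \langle s,v\rangle\le\eta,\qquad \lambda\log(\|v\|_\infty+6)\le\eta .
\]
Then
\[
|J_\gamma(\rho)-J_\gamma(v)|+\eps\,\cE(\rho-v)+\eps\|\rho-v\|^2\lesssim\eta ,
\]
with a constant that depends only on $\|\gamma\|_\infty$ and the spectral gap of $\cL$.
\end{lemma}

\begin{proof}
The function $2\eps\cL v=s-\gamma$ has mean zero and is bounded below. Hence $\eps\|\cL v\|_1+\|s\|_1\lesssim1$, and also $2\eps\cE(v)=\langle s-\gamma,v\rangle\lesssim1$.

Let $\Pi$ be the orthogonal projection onto additive functions, which commutes with $\cL$. Put $e=\Pi v-1$ and $\theta=3\eta$, so that $\|e\|_\infty\le\theta$. Then $\tilde v=(v-e+\theta)/(1+\theta)$ is a coupling. For every $F$,
\begin{equation}\label{eq:quadratic}
J_\gamma(F)-J_\gamma(v)=\langle s,F-v\rangle+\eps\,\cE(F-v).
\end{equation}
We have $\tilde v-v=(\theta-e-\theta v)/(1+\theta)$ and $\eps\cE(e)=\eps\langle e,\cL v\rangle\lesssim\eta$. So \eqref{eq:quadratic} gives $J_\gamma(\tilde v)\le J_\gamma(v)+O(\eta)$.

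The entropy term of $\rho$ is nonnegative and that of $\tilde v$ is at most $\eta$, so $J_\gamma(\rho)\le J_\gamma(v)+O(\eta)$. On the other hand, \eqref{eq:quadratic} gives $J_\gamma(\rho)-J_\gamma(v)\ge-2\eta+\eps\cE(\rho-v)$. The Poincar\'e inequality completes the proof.
\end{proof}

The third lemma repairs marginals inside the tube.

\begin{lemma}\label{lem:repair}
There is an exponent $\ell=\ell(d)$ with the following property. Any smooth $p_1,p_2$ with equal integrals are the marginals of a smooth function $g$, supported in $\{v_N\ge2\}$, with
\[
\|g\|_{C^i}\lesssim\delta^{-\ell}\big(\|p_1\|_{C^i}+\|p_2\|_{C^i}\big),\qquad 0\le i\le3 .
\]
\end{lemma}

\begin{proof}
Let $\zeta\ge0$ be a fixed smooth cutoff function of $\dist(x,y)/\delta$, equal to $1$ near $0$, with support so small that $W\gtrsim1$ on it. We look for $g=\zeta\,(f_1\oplus f_2)$. The marginal conditions are the Euler--Lagrange equations of
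\[
\tfrac12\iint\zeta\,(f_1\oplus f_2)^2-\langle p_1,f_1\rangle-\langle p_2,f_2\rangle .
\]
For $x,x'$ within a small multiple of $\delta$, write $f_1(x)-f_1(x')=(f_1\oplus f_2)(x,y)-(f_1\oplus f_2)(x',y)$ and average over nearby $y$. By \eqref{eq:mollify}, the quadratic form controls $\delta^{d+2}\operatorname{Var}f_1$, and likewise $\delta^{d+2}\operatorname{Var}f_2$. It then controls the sum of the two means as well. So it is coercive modulo the constant pairs $(t,-t)$, with constant $\gtrsim\delta^{d+2}$. This gives a solution with an $L^2$ bound. The equation $f_1\int\zeta\,d\mu(y)=p_1-\int\zeta f_2\,d\mu(y)$ and its counterpart give the $C^i$ bounds.
\end{proof}

Call a quantity \emph{negligible} if it is $O(\delta^{N'})$, where $N'\to\infty$ as $N\to\infty$. By Lemmas \ref{lem:expansion}(b) and \ref{lem:repair}, for large $N$ there is an exact coupling $\bar v$ that differs from $v_N$ only inside $\{v_N\ge2\}$, and by a negligible amount in $C^3$.

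\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\rho=\rho_\delta$ and take $N$ large in terms of $r$ and $d$. Since $c-\gamma$ is additive, $\rho$ minimizes $J_\gamma$. The function $v_N$ is $C^{1,1}$, and $\eps\delta^{-d}=\delta^4$. Lemma \ref{lem:expansion} thus verifies the hypotheses of Lemma \ref{lem:stability} with $\eta\asymp\delta^{N+1}$. Hence $\|\rho-v_N\|_{H^1}$ is negligible. Part (i) follows, because $\|v_N-v_r\|\lesssim\delta^{r+1-d/2}$.

Lemma \ref{lem:stability} also shows that $J_c(\rho)-\mathsf{OT}=J_D(\rho)$ differs negligibly from
\[
J_D(v_N)=\delta^2\int(I_1+I_2)\,d\mu+O(\delta^3),\qquad
I_1=\int\tfrac12z^\top Qz\,u_x\,dz,\quad I_2=\int\nabla u_x^\top G\nabla u_x\,dz .
\]
The covariance of $u_x$ and \eqref{eq:M} give $I_1=\frac{d+2}{d+6}\alpha_0$. Integrating \eqref{eq:cell} against $u_x$ gives $I_1+2I_2=\alpha_0$. This proves (iii).

For (ii), we must show that $\rho$ is exactly zero outside the tube. We remove the outside mass, put it back inside, and deduce an inequality to which De Giorgi's iteration applies. Put
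\[
w=\rho-\bar v,\qquad s=\gamma+2\eps\cL\bar v,\qquad S=\gamma+2\eps\cL\rho=s+2\eps\cL w .
\]
The function $w$ has zero marginals and is negligible in $H^1$. The function $s$ is negligible on $\{W>0\}$ and equals $\gamma$ almost everywhere else. Below, $\ell$ denotes exponents that depend on $d$ and $r$ but not on $N$, and $\Lambda$ denotes constants independent of $\delta$ and of the index $j$.

\emph{Step 1: $\|\cL w\|$ is negligible.}
We argue in the manner of \cite{BS}. The heat flow $e^{-t\cL}$ preserves couplings, so optimality gives
\[
\langle\gamma,\rho-e^{-t\cL}\rho\rangle+2\eps\,\cE(\rho,\rho-e^{-t\cL}\rho)\le0 .
\]
Divide by $t$ and let $t\to0$. As $\gamma$ is Lipschitz, we obtain $\cL\rho\in L^2$ and $\langle S,\cL\rho\rangle\le0$. Therefore
\[
2\eps\|\cL w\|^2=\langle S-s,\cL w\rangle\le-\langle s,\cL\bar v\rangle-\langle\gamma+4\eps\cL\bar v,\cL w\rangle .
\]
The first term on the right is negligible. For $\sigma>0$, split $\gamma+4\eps\cL\bar v=F_1+F_2$ with $F_1=\gamma+4\eps\min(1,W_+/\sigma)\,\cL\bar v$. Then $F_1$ has Lipschitz constant $\lesssim\delta^{-\ell}/\sigma$. The function $F_2$ is bounded and supported in $\{0\le W\le\sigma\}$, so $\|F_2\|\lesssim\sqrt\sigma$. The second term is thus
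\[
\lesssim\delta^{-\ell}\|\nabla w\|/\sigma+\sqrt\sigma\,\|\cL w\| .
\]
Since $\|\nabla w\|\lesssim\delta^{N/2-\ell}$, the choice $\sigma=\delta^{N/4}$ proves the claim. In particular, $S$ is negligible in $L^2(\{W>0\})$, and $\langle S,w\rangle$ is negligible.

\emph{Step 2: a competitor.}
Let $\theta=\delta^{r+1}$ and $t_j=\theta(1-2^{-j-1})$ for $j\ge0$. Let $\chi=\chi_j\in[0,1]$ be a smooth function of $W$ that equals $0$ on $\{W\ge-t_j\}$ and $1$ on $\{W\le-t_{j+1}\}$, with $\|\chi\|_{C^2}\lesssim4^j\delta^{-\ell}$.

Put $F=\chi\rho$. Let $m_1(x),m_2(y)$ be the marginals of $F$, and let $b_1(x),b_2(y)\asymp\delta^d$ be those of $1-\chi$. Define
\[
q_i=m_i/b_i,\qquad g_i=(1-\chi)\,q_i\qquad(i=1,2).
\]
The marginals of $g_1+g_2-F$ are $\int g_2\,d\mu(y)$ and $\int g_1\,d\mu(x)$. They are smooth and $\lesssim\delta^{-d}\|F\|_1$, uniformly in $j$. Lemma \ref{lem:repair} gives a function $g_3$ with the same marginals and with $|g_3|\le t\bar v$ for some $t\lesssim\delta^{-\ell}\|F\|_1$. The direction
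\[
\Delta=-F+g_1+g_2-g_3+t(\bar v-\rho)
\]
has zero marginals, and $\rho+\sigma\Delta\ge0$ for $0\le\sigma\le1/(1+t)$. Hence $\langle S,\Delta\rangle\ge0$.

By Step 1, $\langle S,g_3\rangle$ and $t\langle S,w\rangle$ are negligible multiples of $\|F\|_1$. Lemma \ref{lem:expansion}(c) gives $\langle s,F\rangle\gtrsim\delta^2\|F\|_1$. On the collar $\{-\theta\le W\le0\}$ we have $s\lesssim\delta^2$, and the slices of the collar in either variable have measure $O(\theta\delta^d)$. Hence $\langle s,g_i\rangle=o(\delta^2)\|F\|_1$. All these bounds are uniform in $j$, so
\[
\delta^2\|F\|_1\lesssim-\eps\langle\cL w,F-g_1-g_2\rangle .
\]
Now $F-g_1-g_2=\chi(\rho+q_1+q_2)-q_1\oplus q_2$. The function $\cL w$ is orthogonal to additive functions, and $w=\rho$ near the support of $\chi$. Thus
\begin{equation}\label{eq:competitor}
\delta^2\|F\|_1\lesssim-\eps\,\big\langle\cL\rho,\chi(\rho+q_1+q_2)\big\rangle .
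\end{equation}

\emph{Step 3: an energy inequality.}
Put $Z_j=\iint_{\{W<-t_j\}}\rho^2$. Integration by parts and $m_i=b_iq_i$ give
\begin{align*}
\langle\cL\rho,\chi\rho\rangle&=\iint\chi\,\Gamma(\rho)+\tfrac12\iint\rho^2\cL\chi,\\
\langle\cL\rho,\chi q_i\rangle&=\int b_i\,\Gamma(q_i)+\int q_i\,\Gamma(b_i,q_i)+\big\langle\rho,\ q_i\cL\chi-2\Gamma(q_i,\chi)\big\rangle .
\end{align*}
The leading term in each line is nonnegative. Since $\|q_i\|^2\lesssim\delta^{-2d}Z_j$ and $b_i\asymp\delta^d$, Young's inequality absorbs the terms containing $\nabla q_i$ and yields $\langle\cL\rho,\chi q_i\rangle\ge-\Lambda^{j+1}\delta^{-\ell}Z_j$. Together with \eqref{eq:competitor}, this gives
\[
\|F\|_1+\|F\|_{H^1}^2\le\Lambda^{j+1}\delta^{-\ell}Z_j .
\]

\emph{Step 4: iteration.}
Nash's inequality in dimension $2d$ reads $\|F\|^{2+2/d}\lesssim\|F\|_{H^1}^2\|F\|_1^{2/d}$. As $Z_{j+1}\le\|F\|^2$, we get
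\[
Z_{j+1}\le\big(\Lambda^{j+1}\delta^{-\ell}Z_j\big)^{1+1/(d+1)} .
\]
This recursion forces $Z_j\to0$ if $Z_0$ is at most a small constant times $\delta^{\ell(d+2)}$. Since $Z_0\le\|w\|^2$ is negligible, this holds for large $N$. Hence $\rho=0$ almost everywhere on $\{W\le-\theta\}$.

Near the zero set of $W$, we have $|\nabla W|\asymp\delta^{-1}$, and $W$ differs from its truncation at order $r$ by $O(\theta)$. So the support of $\rho$ lies within $O(\delta\theta)$ of that of $v_r$. Conversely, each point in the support of $v_r$ is within $O(\delta\theta)$ of a ball of radius $\delta\theta$ on which $W\ge\theta$. The $L^2$ norm of $v_N$ on this ball is $\gtrsim\delta^\ell$, so $\rho$ cannot vanish on it. This proves (ii).
\end{proof}

We now return to point clouds. Let $\cL_{X,n}$ be a positive multiple of $L_X$. We call the graph \emph{$\tau$-accurate} if the following hold.
\begin{itemize}
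\item[(G1)] $\cX$ is partitioned into cells $U_i\subset B(X_i,\tau)$ of measure $1/n$.
\item[(G2)] $|\cL_{X,n}F(X_i)-\cL_XF(X_i)|\le\tau\|F\|_{C^3}$ for all $i$ and all $F\in C^3$.
\item[(G3)] The second smallest eigenvalue of $\cL_{X,n}$ is $\gtrsim1$.
\end{itemize}
The same definition applies to $\cL_{Y,m}$, with cells $U'_j$. Section \ref{sec:applications} verifies these conditions for RBF graphs on random samples.

\begin{theorem}\label{thm:cloud}
Suppose that both graphs are $\tau$-accurate and that $|C_{ij}-c(X_i,Y_j)|\le\tau$. In \eqref{eq:lapot}, let
\[
\lambda_xL_X=nm\,\eps\,\cL_{X,n},\qquad \lambda_yL_Y=nm\,\eps\,\cL_{Y,m},\qquad 0\le\lambda\le\tau\le\delta^2 .
\]
Define $\hat\rho=nm\,\pi^\star_{ij}$ on $U_i\times U'_j$. Then, for every $r$,
\[
\|\hat\rho-\rho_\delta\|^2\lesssim\tau\delta^{-d-5}+\delta^r .
\]
\end{theorem}

\begin{proof}
Let $\cL_n=\cL_{X,n}\otimes I+I\otimes\cL_{Y,m}$. In terms of $nm\pi$, problem \eqref{eq:lapot} is the one in Lemma \ref{lem:stability}, with operator $\cL_n$ and cost $\gamma+C-c$. We check the hypotheses for $v=v_N$ restricted to the sample pairs, with
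\[
s=\gamma+C-c+2\delta^4\cL_n(W_+^2).
\]

We have $\cL_nF(P)=\sum_{P'}\kappa(P,P')(F(P)-F(P'))$ with $\kappa\ge0$. So if a smooth $F\ge W_+^2$ equals $W_+^2$ at a sample pair $P$, then
\[
\cL_n(W_+^2)(P)\ge\cL_nF(P)\ge\cL F(P)-O(\tau\|F\|_{C^3}).
\]
Put $t=W(P)$. We choose such an $F$, with $\|F\|_{C^3}\lesssim\delta^{-3}$ and $\gamma+2\delta^4\cL F\ge-O(\delta^{N+3})$ at $P$, as follows.
\begin{itemize}
\item If $t>0$, take $F=W^2$ and use Lemma \ref{lem:expansion}(a).
\item If $-1\le t\le0$, take $F=(W-t)^2$. At $P$ we have $\delta^2\cL W=2\sqrt a\tr(GM)+O(\delta)>0$. Hence $\cL F=\cL(W^2)-2t\cL W\ge\cL(W^2)$, and (a) applies again.
\item If $t<-1$, take $F=(W-t)^4$. Then $\cL F(P)=0$, and (c) applies.
\end{itemize}
It follows that $s\ge-O(\tau+\delta^{N+3})$.

For $t>0$ we also have $t^2W_-(P')^2\le(W(P')-t)^4$. Therefore
\[
t^2\big(\cL_n(W_+^2)-\cL_n(W^2)\big)(P)\le-\cL_n\big((W-t)^4\big)(P)\lesssim\tau\delta^{-3},
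\]
and so $sv\lesssim(\tau+\delta^{N+3})v+\tau\delta^{1-d}1_{\{W>0\}}$. By (G1), a fraction $O(\delta^d)$ of the sample pairs lies in $\{W>0\}$. Hence $\langle s,v\rangle\lesssim\tau+\delta^{N+3}$.

Finally, $v$ has Lipschitz constant $O(\delta^{-d-1})$, and its slices are supported in balls of radius $O(\delta)$. By (G1), its empirical marginals are $1+O(\tau/\delta+\delta^{N+1})$. Lemma \ref{lem:stability} thus applies with $\eta\asymp\tau/\delta+\delta^{N+1}$. Extending $v$ from the samples to the cells adds $O(\tau^2\delta^{-d-2})$ to the squared error. Since $\|v_N-\rho_\delta\|$ is negligible, the result follows.
\end{proof}

In particular, if $\tau=o(\delta^5)$, then $\pi^\star$ has the profile $u_x$ up to a vanishing relative error in $L^2$. Its effective number of regions, $nm\|\pi^\star\|_{\mathrm F}^2$, is then of order $\eps^{-d/(d+4)}$.

\section{Refined Simultaneous Clustering}
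\label{sec:rsc}
Fix $k\ge2$. For a set $A\subset\cX$ of finite perimeter, with reduced boundary $\partial^*A$ and unit normal $n_A$, put
\[
\Per_M(A)=\int_{\partial^*A}\sqrt{n_A^\top M^{-1}n_A}\;d\mathcal H^{d-1},
\]
and put $\Per_M(A)=\infty$ for other sets; see \cite{AFP} for background. This is the perimeter of the weighted Riemannian manifold $(\cX,M,\mu)$. The \emph{ratio cut} of a partition $\cA=(A_1,\dots,A_k)$ into sets of positive measure is
\[
\cR(\cA)=\sum_{i=1}^k\frac{\Per_M(A_i)}{\mu(A_i)} .
\]
We regard a partition of a point cloud as a partition of its shape, through the cells in (G1).

\begin{theorem}\label{thm:rsc}
Consider a sequence of problems as in Theorem \ref{thm:cloud}, with $\delta\to0$ and $\tau=o(\delta^{d+7})$. Let $\cA$ and $\cB$ be optimal k-means partitions of the rows and of the columns of $\pi^\star$, each into $k$ nonempty parts.
\begin{itemize}
\item[(i)] The sequences $\cA$ and $T^{-1}\cB$ are relatively compact for convergence in measure, and every limit point of either one minimizes $\cR$.
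\item[(ii)] Suppose that the minimizer of $\cR$ is unique up to labels and null sets. Then, after relabeling, $\cA$ and $T^{-1}\cB$ both converge to it, and $\sum_i\pi^\star(A_i\times B_i)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
View a coupling $\rho$ as an integral operator. It is a contraction on $L^2$, and both $\rho$ and $\rho^*$ fix the constants. Put $\Cut_\rho(A)=\langle1_A,\rho\rho^*1_{A^c}\rangle$. As in \cite{DGK}, the k-means cost of the rows is
\begin{equation}\label{eq:kmeans}
\|\rho\|^2-\sum_i\frac{\|\rho^*1_{A_i}\|^2}{\mu(A_i)}=\|\rho\|^2-k+\sum_i\frac{\Cut_\rho(A_i)}{\mu(A_i)} .
\end{equation}
For $\rho=\hat\rho$, assignment to the nearest center can be taken constant on each cell. So $\cA$ minimizes \eqref{eq:kmeans} among all measurable partitions.

Take $N$ large. By Theorems \ref{thm:main} and \ref{thm:cloud}, $\|\hat\rho-\bar v\|=o(\delta)$. This norm dominates the operator norm, so
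\[
|\Cut_{\hat\rho}(A)-\Cut_{\bar v}(A)|\le2\|\hat\rho-\bar v\|\,\mu(A)=o(\delta)\,\mu(A)
\]
uniformly over all sets $A$, however small. Thus $\cA$ minimizes
\[
\cR_\delta(\cA)=\delta^{-1}\sum_i\Cut_{\bar v}(A_i)/\mu(A_i)
\]
up to $o(1)$.

The kernel $K_\delta$ of $\bar v\bar v^*$ is symmetric and nonnegative, and it vanishes beyond distance $2R\delta$. Since $\delta^d\bar v(x,\exp_x\delta z)\to u_x(z)$ uniformly,
\begin{equation}\label{eq:kernel}
\delta^dK_\delta(x,\exp_x\delta z)\longrightarrow H_x(z):=\int u_x(z')\,u_x(z'-z)\,dz'\quad\text{uniformly}.
\end{equation}
We apply Lemma \ref{lem:perimeter} of the appendix. For any fixed partition $\cA'$, part (c) gives $\limsup\cR_\delta(\cA)\le\kappa_d\cR(\cA')$. Part (a) then gives relative compactness, with limiting parts of positive measure. Part (b) shows that every limit point has ratio cut at most $\cR(\cA')$.

For the columns, the kernel is that of $\bar v^*\bar v$. Its rescaled limit is $\int u_x(z')u_x(z'+z)\,dz'$, which equals $H_x(z)$. So \eqref{eq:kernel} holds with the same $H$, and the same argument proves (i).

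Convergence in (ii) follows from (i). The contractions $\bar v$, and hence $\hat\rho$, converge strongly to the identity. Therefore $\pi^\star(A_i\times B_i)=\langle1_{A_i},\hat\rho1_{B_i}\rangle$ tends to the measure of the $i$-th limiting part.
\end{proof}

Some uniqueness hypothesis is needed in (ii), because on a homogeneous circle the two runs may choose different rotations of an optimal cut. Such ties are exceptional. For a smooth positive function $\omega$ on $\cX$, consider the cost
\[
c_\omega=\varphi\oplus\psi+\omega(x)^{-(d+4)}D ,
\]
which satisfies Assumption \ref{ass} with the same $T$.

\begin{proposition}\label{prop:generic}
For $\omega$ in a dense $G_\delta$ subset of the smooth positive functions, all minimizers of the ratio cut associated with $c_\omega$ have the same interface $\bigcup_i\partial^*A_i$, up to $\mathcal H^{d-1}$-null sets. For $k=2$, the minimizer is then unique.
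\end{proposition}

\begin{proof}
We use a standard convexity argument, as in \cite{Man}. By homogeneity in \eqref{eq:M}, the metric of $c_\omega$ is $\omega^{-2}M$. Its ratio cut is therefore $\int\omega\,d\sigma_\cA$, where the measure $\sigma_\cA$ does not depend on $\omega$ and is equivalent to $\mathcal H^{d-1}$ on the interface. The minimum $f(\omega)$ over $\cA$ is concave and continuous.

Fix a smooth $\chi$. The function $t\mapsto f(\omega+t\chi)$ is differentiable at $0$ exactly when
\[
\inf_{t>0}\ t^{-1}\big(2f(\omega)-f(\omega+t\chi)-f(\omega-t\chi)\big)=0 ,
\]
the infimum being over $t$ with $\omega\pm t\chi>0$. This infimum is upper semicontinuous in $\omega$, so the condition defines a $G_\delta$ set. The set is dense, because a concave function on a line is differentiable almost everywhere. At such an $\omega$, the derivative equals $\int\chi\,d\sigma_\cA$ for every minimizer $\cA$. Intersecting over a countable dense family of $\chi$ and using Baire's theorem, we find that all minimizers have the same $\sigma_\cA$.

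If $k=2$ and $A,A'$ have the same reduced boundary, then $A\triangle A'$ has zero perimeter. As $\cX$ is connected, $A'$ equals $A$ or its complement.
\end{proof}

\paragraph{Discussion.}
Suppose that all similarities are positive, as for RBF kernels, and that RSC uses the same number of clusters in both of its stages. The refined graphs then have exactly the parts of $\cA$ and $\cB$ as their components, so Theorem \ref{thm:rsc} describes the final output. If the last stage uses more clusters, the theorem covers only the coarse partitions. The agreement of the two limits comes from the symmetry of an autocorrelation. The role of the Laplacian penalty is to determine the metric, in which both graphs enter through $G_X+G_Y$.

The results have several limitations. They concern uniform weights, a small entropic term, and global k-means optima; an additive error $o(\delta)$ in \eqref{eq:kmeans} is allowed. The conditions on $\tau$ are sufficient and are unlikely to be sharp. Assumption \ref{ass} excludes the nonsmooth $W_1$ profile cost used in the experiments of \cite{SHKS}.

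\section{Applications}
\label{sec:applications}

\subsection{RBF Graphs on Random Samples}
Let $\cX$ be embedded in a Euclidean space, let $p$ be the density of $\mu$ with respect to surface measure, and let the $X_i$ be independent samples from $\mu$. For a fixed weight $t>0$, put
\[
(K_X)_{ii'}=e^{-|X_i-X_{i'}|^2/(2h^2)},\qquad h=\Big(\frac{\log n}{n}\Big)^{1/(d+4)},\qquad
\cL_{X,n}=\frac{2t}{(2\pi)^{d/2}nh^{d+2}}\,L_X ,
\]
where $L_X$ is the unnormalized Laplacian of $K_X$.

\begin{proposition}
With probability $1-O(n^{-2})$, this graph is $O(h)$-accurate for the energy $t\int|\nabla F|^2p\,d\mu$, where the gradient is that of the embedded surface.
\end{proposition}

\begin{proof}
With this probability there are cells as in (G1) of radius $O(n^{-1/\max(d,2)}\log n)=o(h)$. For $d\ge2$ this is the $\infty$-transport bound of \cite{GGHS}. For $d=1$ it follows from the Dvoretzky--Kiefer--Wolfowitz inequality. Extend a function $F$ on the sample to these cells. Its graph energy is $\gtrsim h^{-d-2}\iint_{\dist\le h}|F(x)-F(x')|^2$, so \eqref{eq:mollify} gives (G3).

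For (G2), extend $F\in C^3$ to the ambient space and expand it to second order at $X_i$. Then $\cL_{X,n}F(X_i)$ is determined by the weighted empirical moments of $X_{i'}-X_i$ of orders one and two, up to $\|F\|_{C^3}$ times the third absolute moment. That moment has expectation $O(h)$. By Bernstein's inequality and a union bound, all three moments are within $O\big(\sqrt{\log n/(nh^{d+2})}\big)=O(h)$ of their conditional expectations. The standard kernel expansion (see \cite{HAL}) identifies the expected operator as $-tp^{-1}\dv(p^2\nabla F)+O(h\|F\|_{C^3})$.
\end{proof}

Hence, for $m\asymp n$ and $\lambda\le h$, Theorem \ref{thm:rsc} holds almost surely whenever $\delta\to0$ and $h=o(\delta^{d+7})$. The resolution $\delta$ corresponds to the choice $\lambda_x\asymp m\,\delta^{d+4}h^{-d-2}$.

\subsection{Two Curves on Which Independent Clustering Fails}
Parametrize two closed curves by cumulative mass $x\in\mathbb R/\mathbb Z$. Let their sampling densities per unit length be
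\[
p(x)=1-\tfrac12\cos4\pi x,\qquad q(x)=1+\tfrac12\cos4\pi x ,
\]
and let $c(x,y)=1-\cos2\pi(x-y)$, so that $T$ is the identity. Take $k=2$.

The continuum ratio cuts of the two RBF graphs charge $p^2$ and $q^2$ per boundary point \cite{GSBLB}. Their unique minimizers cut the first curve at $\{0,\frac12\}$ and the second at $\{\frac14,\frac34\}$. Under either labeling, these partitions agree on only half of the mass.

Now apply LapOT with weights $t=9$ and $t=1$. In mass coordinates, $G=9p^3+q^3$ and $Q$ is constant, so \eqref{eq:M} gives $M^{-1/2}\propto G^{1/5}$. This is minimal exactly at $0$ and $\frac12$, and these two points bisect the mass. So $\cR$ has a unique minimizer. By Theorem \ref{thm:rsc}, the two RSC partitions agree on a fraction of the mass that tends to $1$.

\begin{thebibliography}{99}\small
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford, 2000.
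\bibitem{BS} H. Brezis, G. Stampacchia. Sur la r\'egularit\'e de la solution d'in\'equations elliptiques. \emph{Bull. Soc. Math. France} 96, 1968.
\bibitem{CGN} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz, M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191.
\bibitem{CKX} X. Cheng, L. Koch, H. Xiao. Global regularity and sparsity for regularised optimal transport. arXiv:2610.01928.
\bibitem{CT} G. Conforti, L. Tamanini. A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.} 280, 2021.
\bibitem{Cor} D. Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris} 329, 1999.
\bibitem{CFTR} N. Courty, R. Flamary, D. Tuia, A. Rakotomamonjy. Optimal transport for domain adaptation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 39, 2017.
\bibitem{DLS} L. De Pascale, J. Louet, F. Santambrogio. The Monge problem with vanishing gradient penalization: vortices and asymptotic profile. \emph{J. Math. Pures Appl.} 106, 2016.
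\bibitem{DGK} I. Dhillon, Y. Guan, B. Kulis. Kernel k-means, spectral clustering and normalized cuts. \emph{KDD}, 2004.
\bibitem{FPPA} S. Ferradans, N. Papadakis, G. Peyr\'e, J.-F. Aujol. Regularized discrete optimal transport. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{FB} R. Ferreira, F. Bernis. Source-type solutions to thin-film equations in higher dimensions. \emph{European J. Appl. Math.} 8, 1997.
\bibitem{Fro} G. Froyland. Dynamic isoperimetry and the geometry of Lagrangian coherent structures. \emph{Nonlinearity} 28, 2015.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein, D. Slep\v{c}ev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{GSBLB} N. Garc\'ia Trillos, D. Slep\v{c}ev, J. von Brecht, T. Laurent, X. Bresson. Consistency of Cheeger and ratio graph cuts. \emph{J. Mach. Learn. Res.} 17, 2016.
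\bibitem{GGM} A. Garriz-Molina, A. Gonz\'alez-Sanz, G. Mordant. Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. Preprint, 2024.
\bibitem{GGK} A. Gonz\'alez-Sanz, R. S. Gvalani, L. Koch. Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.
\bibitem{HAL} M. Hein, J.-Y. Audibert, U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.} 8, 2007.
\bibitem{KS} D. Khavinson, H. S. Shapiro. Dirichlet's problem when the data is an entire function. \emph{Bull. London Math. Soc.} 24, 1992.
\bibitem{KLNS} P. Koltai, J. von Lindheim, S. Neumayer, G. Steidl. Transfer operators from optimal transport plans for coherent set detection. \emph{Physica D} 426, 2021.
\bibitem{Man} R. Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. \emph{Nonlinearity} 9, 1996.
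\bibitem{Pon} A. C. Ponce. A new approach to Sobolev spaces and connections to $\Gamma$-convergence. \emph{Calc. Var. PDE} 19, 2004.
\bibitem{SHKS} G. Samberg, Y. Hur, Y. Khoo, N. Sharon. Cluster-aware matching via Laplacian optimal transport. arXiv:2607.16178.
\bibitem{SH} N. F. Smyth, J. M. Hill. High-order nonlinear diffusion. \emph{IMA J. Appl. Math.} 40, 1988.
\bibitem{WX} J. Wiesel, X. Xu. Sparsity of quadratically regularized optimal transport: bounds on concentration and bias. Preprint, 2024.
\end{thebibliography}

\appendix
\section{Convergence of Nonlocal Perimeters}
The following is a variable-kernel form of known results \cite{Pon,GSBLB}. By a linear change of variables, the function $H_x$ in \eqref{eq:kernel} satisfies
\[
\tfrac12\int|\xi\cdot z|\,H_x(z)\,dz=\kappa_d\sqrt{\xi^\top M_x^{-1}\xi}
\]
for a constant $\kappa_d>0$ that depends only on $d$.

\begin{lemma}\label{lem:perimeter}
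Let $K_\delta\ge0$ be symmetric kernels that vanish beyond distance $O(\delta)$ and satisfy \eqref{eq:kernel}. Put $\Cut_\delta(A)=\frac12\iint K_\delta(x,x')|1_A(x)-1_A(x')|$. As $\delta\to0$:
\begin{itemize}
\item[(a)] If $\mu(A_\delta)>0$ and $\Cut_\delta(A_\delta)\lesssim\delta\mu(A_\delta)$, then $\mu(A_\delta)\gtrsim1$, and the functions $1_{A_\delta}$ have a subsequence that converges in $L^1$.
\item[(b)] If $1_{A_\delta}\to1_A$ in $L^1$, then $\liminf\delta^{-1}\Cut_\delta(A_\delta)\ge\kappa_d\Per_M(A)$.
\item[(c)] For fixed $A$, $\limsup\delta^{-1}\Cut_\delta(A)\le\kappa_d\Per_M(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), note that $H$ is continuous and $H_x(0)>0$. So $K_\delta\gtrsim\delta^{-d}$ up to a distance $t\asymp\delta$. With $F=1_{A_\delta}$, estimate \eqref{eq:mollify} gives
\[
\|F-F_t\|_1\lesssim\delta\mu(A_\delta),\qquad \|\nabla F_t\|_1\lesssim\mu(A_\delta).
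\]
Compactness follows from Rellich's theorem. The H\"older and Sobolev inequalities give
\[
\tfrac12\mu(A_\delta)\le\int_{A_\delta}F_t\le\mu(A_\delta)^{1/d}\|F_t\|_{d/(d-1)}\lesssim\mu(A_\delta)^{1+1/d},
\]
so $\mu(A_\delta)\gtrsim1$.

For (b) and (c), use a partition of unity subordinate to charts. The piece with cutoff $\chi$ contributes
\[
\frac12\iint f_\delta(x,z)\,\frac{|1_A(x+\delta z)-1_A(x)|}{\delta}\,dx\,dz
\]
to $\delta^{-1}\Cut_\delta(A)$. Here the functions $f_\delta\ge0$ have uniformly bounded supports and converge uniformly to $f=\chi(x)H_x(z)\varrho(x)^2$, where $\varrho$ is the density of $\mu$ in the chart.

In (b), fix $z$ and $\eta>0$. Eventually $f_\delta\ge(f-\eta)_+$, and the difference quotients of $1_{A_\delta}$ converge to $\partial_z1_A$ as distributions. By lower semicontinuity of weighted total variation, the lower limit of the inner integral is at least $\int(f-\eta)_+\,d|\partial_z1_A|$. Let $\eta\to0$ and apply Fatou's lemma in $z$.

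In (c), we may assume that $A$ has finite perimeter. The inner integral is at most
\[
\int\!\!\int_0^1f(x-t\delta z,z)\,dt\;d|\partial_z1_A|(x)+o(1),
\]
which tends to $\int f\,d|\partial_z1_A|$ uniformly in $z$.

In both cases, integrating in $z$ and summing over the charts gives $\kappa_d\Per_M(A)$.
\end{proof}

\end{document}
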